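# Uncertainty Sampling with General Function Classes and Heterogeneous Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations uncertainty sampling needs to learn a function in the maximum norm, when the function lies in an arbitrary bounded class and every arm has its own noise variance. We analyze two algorithms, USVar for known variances and USAdaVar for unknown ones. Both extend the greedy allocation of Lalitha et al. (2023) beyond independent arms. Suppose that some $d$-dimensional linear model, which the algorithms are not given, approximates the class within $\varepsilon$. Then any accuracy $\omega \ge 6\sqrt d\,\varepsilon$ is reached at the cost of estimating only the $O(d\log d)$ noisiest arms separately, and this is tight. When the approximation errors decay polynomially, the logarithm disappears. Without noise, uncertainty sampling is the reduced basis greedy algorithm in a Banach space, and our bounds close the gap left by DeVore, Petrova and Wojtaszczyk (2013). Kolmogorov widths $O(n^{-\alpha})$ give error $O(n^{1/2-\alpha})$, and the error after $kd$ steps is $O(d^{k/(2k-2)})$ times the $d$-th width. Both bounds are sharp.

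## 1 Introduction

*Uncertainty sampling* is a basic rule of active learning. An agent knows that the mean rewards of $K$ arms form a vector in a class $\mathcal F$, and it repeatedly observes the arm whose mean is least determined by the data. The rule needs no features and no precomputed design. It is well studied for kernel classes (Santin and Haasdonk, 2017). For other classes, such as mixtures of given predictors or two-layer networks with bounded weights, the sharp guarantees have been unknown.

Consider an agent that measures the response of a system at $K$ configurations, some far noisier than others. Suppose that $d$ features approximate every plausible response within $\varepsilon_d$. Given the features, an optimal design attains error $O(\sqrt d\,\varepsilon_d)$ (Lattimore et al., 2020). But the best features of a class are usually intractable to find. Does uncertainty sampling reach the same error without them, and at what cost?

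This question is open even without noise, where the rule is the greedy algorithm for reduced bases in a Banach space. For $\varepsilon_n=O(n^{-\alpha})$, DeVore et al. (2013) proved error $O(n^{1/2-\alpha+\xi})$ for every $\xi>0$, and gave an example with error $\Omega(n^{1/2-\alpha})$. They pointed to this gap, and to the lack of a satisfactory direct comparison between the error and a single width. Wojtaszczyk (2015) and Nguyen (2020) narrowed the gap to $\sqrt{\log n}$.

For independent arms, uncertainty sampling is the allocation of Lalitha et al. (2023) for best-arm identification. It pulls the arm whose mean estimate has the largest, possibly overestimated, variance. Their analysis avoids a closed form for the allocation by using only the inequality that holds when an arm is pulled. We use both ideas to handle heterogeneous noise in general classes, where no closed form exists. We prove the following results.

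- We bound the cost of uncertainty sampling for every class and every profile of variances, known or unknown (Theorems 4, 6 and 9). The bound is a sum over the $O(d\log d)$ noisiest arms and does not grow with the range of the class.
- We close the gap of DeVore et al. (2013) and prove a direct comparison that is linear in the width (Theorem 7 and Corollary 8).
- We prove matching lower bounds. The factor $\log d$ is a real cost of being greedy (Theorem 10). Under polynomial decay and at high confidence, no algorithm improves on USVar by more than a constant factor in the worst case (Theorem 11).

Section 2 states the problem, and Section 3 gives the algorithms. Upper bounds are in Section 4 and lower bounds in Section 5. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Setting

We write $[K]=\{1,\dots,K\}$, and $g_{t,i}$ for entry $i$ of a vector $g_t$. Logarithms are natural. We set $0/0=0\cdot\infty=0$ and $x/0=\infty$ for $x>0$.

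A pull of arm $i\in[K]$ returns an independent sample from $\mathcal N(\mu_i,\sigma_i^2)$. We label the arms so that $\sigma_1\ge\dots\ge\sigma_K\ge0$, although the algorithms do not use this order. The vector $\mu$ belongs to a known class $\mathcal F\subset\mathbb R^K$. The goal is to return $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\omega$, with probability at least $1-\delta$. Throughout, $\beta=2\log(2K/\delta)$.

The *Kolmogorov width* of the class is the error of its best $d$-dimensional linear model,
$$\varepsilon_d=\min_{\dim L\le d}\ \max_{f\in\mathcal F}\ \min_{h\in L}\|f-h\|_\infty .$$
We assume that $\mathcal F$ is compact, convex and symmetric. Any bounded class can be replaced by its closed symmetric convex hull, which has the same widths.

Estimating arm $i$ on its own takes about $1+\beta\sigma_i^2/\omega^2$ pulls. We express our bounds through the cost of doing so for the $m$ noisiest arms,
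$$H_m(\omega)=\sum_{i=1}^{\min\{\lceil m\rceil,K\}}\Big(1+\frac{\beta\sigma_i^2}{\omega^2}\Big).$$
The terms are non-increasing, so $H_{cm}\le cH_m$ for positive integers $c$ and $m$.

## 3 Algorithms

### 3.1 Known Noise Variances

Let $N_{t,i}$ be the number of pulls of arm $i$ before round $t$. The *uncertainty* of arm $i$ is the largest value at $i$ of a function that these pulls cannot tell apart from zero:
$$W_{t,i}=\max_{f\in\mathcal F\cap\mathcal E_t}f_i,\qquad \mathcal E_t=\Big\{f\in\mathbb R^K:\ \sum_j \frac{N_{t,j}f_j^2}{\sigma_j^2}\le\beta\Big\}.$$
Computing it is a convex program. We write $W_t=\max_iW_{t,i}$, which is non-increasing in $t$.

> **Algorithm 1: USVar**
>
> **Input:** class $\mathcal F$, variances $\sigma_i^2$, accuracy $\omega$, confidence $\delta$, slack $\gamma\in(0,1]$
>
> For $t=1,2,\dots$:
> 1. If $W_t\le\omega$, stop and return the estimate in Lemma 1.
> 2. Otherwise pull an arm $I_t$ with $W_{t,I_t}\ge\gamma W_t$.

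The choice in step 2 may follow any rule that ignores the rewards. Exact uncertainty sampling has $\gamma=1$. We denote the number of pulls by $T(\omega)$. The accuracy $\omega$ only determines when to stop, so the rule can also be run on a fixed budget.

If $\mathcal F=[-B,B]^K$ with $B$ large, then $W_{t,i}^2=\beta\sigma_i^2/N_{t,i}$ for every pulled arm. In this case, USVar with $\gamma=1$ is the allocation SHVar of Lalitha et al. (2023).

Uncertainties are valid error bars. The argument is that of Donoho (1994).

**Lemma 1.** *For any fixed round $t$, there is a linear estimate $\hat\mu$ such that, with probability at least $1-\delta$, $|\hat\mu_i-\mu_i|\le W_{t,i}$ for all $i$. This remains true if the actual variances are smaller than those used in $\mathcal E_t$.*

*Proof.* Both $\mathcal F$ and $\mathcal E_t$ contain $0$ in their relative interiors. So the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Hence, for each $i$, some $v$ supported on the pulled arms satisfies
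$$\max_{f\in\mathcal F}|f_i-v^\top f|+\Big(\beta\sum_j v_j^2\sigma_j^2/N_{t,j}\Big)^{1/2}=W_{t,i}.$$
Let $\hat\mu_i$ be the combination of the sample means with coefficients $v$. The first term bounds its bias. Its Gaussian noise exceeds the second term in absolute value with probability at most $2e^{-\beta/2}=\delta/K$. A union bound over $i$ gives the claim. ∎

The next lemma records all that we use about the greedy rule. We call $g_1,\dots,g_T\in\mathbb R^K$ a *witness sequence* for arms $I_1,\dots,I_T$, with weights $w_t\in(0,\infty]$ and errors $\eta_0\ge\eta_1\ge\cdots$, if:

- **(W1)** $g_{t,I_t}=1$ for all $t$.
- **(W2)** $\sum_{s<t}w_s\,g_{t,I_s}^2\le1$ for all $t$.
- **(W3)** For each $j\ge0$, all $g_t$ are within $\eta_j$, in the maximum norm, of one subspace of dimension at most $j$.

**Lemma 2.** *Suppose that USVar makes $T$ pulls and $W_T\ge\omega>0$. Then the pulled arms have a witness sequence with*
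$$w_t=\frac{\gamma^2\omega^2}{\beta\sigma_{I_t}^2},\qquad \eta_j=\frac1\gamma\min\Big\{1,\frac{\varepsilon_j}{\omega}\Big\}.$$
*Moreover, arm $i$ is pulled at most $c_i=1+\beta\sigma_i^2/(\gamma\omega)^2$ times in these rounds.*

*Proof.* Let $f_t$ attain $W_{t,I_t}$, and put $g_t=f_t/W_{t,I_t}$. Then (W1) holds. Since $f_t\in\mathcal E_t$ and $W_{t,I_t}\ge\gamma\omega$, so does (W2).

The set $\mathcal F\cap\mathcal E_t$ is symmetric and arm $I_t$ was pulled. Therefore, for every arm $i$,
$$|f_{t,i}|\le W_{t,i}\le W_{t,I_t}/\gamma .$$
So $g_t$ is within $1/\gamma$ of the zero subspace. It is also within $\varepsilon_j/(\gamma\omega)$ of the subspace attaining $\varepsilon_j$. This proves (W3).

Finally, suppose that arm $i$ is pulled $N_i\ge1$ times, the last time in round $t$. Then (W1) and (W2) give $(N_i-1)w_t\le1$, which is $N_i\le c_i$. ∎

In particular, USVar always stops.

### 3.2 Unknown Noise Variances

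Like SHAdaVar of Lalitha et al. (2023), our second algorithm replaces each variance by an upper confidence bound. Since $K$ may far exceed the budget, it cannot estimate all variances in advance. It does not have to, because $\mathcal E_t$ involves only arms that were already pulled.

> **Algorithm 2: USAdaVar**
>
> Let $b=\lceil8\beta\rceil+1$. Run Algorithm 1 with two changes:
> 1. Whenever an arm is chosen, pull it $b$ times and treat the average as one observation.
> 2. After the first batch of arm $i$, let $U_i$ be twice the unbiased sample variance of that batch. Use $U_i/b$ in place of $\sigma_i^2$ from then on.

For the analysis, we draw all batches in advance, so $U_i$ is defined for every arm.

**Lemma 3.** *The vector $U$ is independent of all batch averages. With probability at least $1-\delta$, $\sigma_i^2\le U_i\le4\sigma_i^2$ for all $i$.*

*Proof.* Arms with $\sigma_i=0$ have $U_i=0$. For the others, Cochran's theorem gives the independence, and shows that $Z=\nu U_i/(2\sigma_i^2)$ is $\chi^2$ with $\nu=b-1$ degrees of freedom. By Laurent and Massart (2000),
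$$\nu-2\sqrt{\nu x}\le Z\le\nu+2\sqrt{\nu x}+2x$$
with probability at least $1-2e^{-x}$. For $x=\beta/2\le\nu/16$, this gives $Z/\nu\in[1/2,13/8]$ with probability at least $1-\delta/K$. ∎

## 4 Analysis

We treat known variances in Section 4.1, exact observations in Section 4.2, and unknown variances in Section 4.3. All bounds hold for every admissible $d$ at once, since $d$ is not an input.

### 4.1 Sample Complexity of USVar

**Theorem 4.** *Let $d\ge1$ satisfy $\gamma\omega\ge6\sqrt d\,\varepsilon_d$, and define*
$$D=\sum_{j=0}^{d-1}\log\Big(e+\frac d{\gamma^2}\min\Big\{1,\frac{\varepsilon_j^2}{\omega^2}\Big\}\Big)\ \le\ d\log\Big(e+\frac d{\gamma^2}\Big).$$
*Then $T(\omega)\le H_{108D}(\gamma\omega)$.*

*Proof.* See Appendix A. The usual log-determinant potential accumulates approximation error with every pull. We let the potential reweight past pulls and charge it for their total weight. This keeps the total weight below $d$, and yields $\sum_iN_i/c_i\le108D$. The last-pull bound $N_i\le c_i$ then turns this into a sum over distinct arms. ∎

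Thus USVar behaves as if it faced $O(D)$ independent arms. With equal variances and $\gamma=1$, the cost is $O(d\log(e+d)(1+\beta\sigma^2/\omega^2))$. There is no factor $\log(\varepsilon_0/\omega)$, which arises in arguments based on the eluder dimension. For regularly decaying widths, the factor $\log d$ also vanishes.

**Corollary 5.** *Let $\varepsilon_j\le A(j+1)^{-\alpha}$ for all $j\ge0$, where $\alpha>1/2$. Then*
$$T(\omega)\le H_{216(\alpha+1)d}(\gamma\omega),\qquad d=\Big\lceil\Big(\frac{6A}{\gamma\omega}\Big)^{2/(2\alpha-1)}\Big\rceil .$$

*Proof.* We have $6Ad^{1/2-\alpha}\le\gamma\omega$. So Theorem 4 applies, and $d\varepsilon_j^2/(\gamma\omega)^2\le(d/(j+1))^{2\alpha}$. Since $\sum_{j=1}^d\log(d/j)\le d$, we get $D\le d\log(e+1)+2\alpha d\le2(\alpha+1)d$. ∎

Uncertainty sampling also makes progress below the threshold $\sqrt d\,\varepsilon_d$.

**Theorem 6.** *Let $\gamma=1$ and $k\in[d]$. If $\omega\ge43\sqrt{d/k}\,\varepsilon_d$, then $T(\omega)\le H_m(\omega)$ for $m=432\binom{d+k}k^3$.*

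*Proof.* See Appendix B, where the same potential is applied to entrywise powers of the witnesses. ∎

For $\omega=\rho\varepsilon_d$ with $\rho\ge43$, this gives $\log m=O(d\rho^{-2}\log\rho+\log d)$. In the worst case, every algorithm needs $\exp(\Omega(d\rho^{-2}))$ pulls (Lattimore et al., 2020). So for $\rho\le\sqrt{d/\log d}$, the exponent is optimal up to the factor $\log\rho$.

### 4.2 Error Bound without Noise

With exact observations, one pull can raise the potential by much more than a constant. This gives a bound at every budget above $d$.

**Theorem 7.** *Let all $\sigma_i=0$. Then for all $n>d\ge1$,*
$$W_n\le\frac{6\sqrt d}{\gamma}\Big(\frac{10\sqrt d}{\gamma}\Big)^{d/(n-d)}\varepsilon_d .$$
*In particular, if $\gamma=1$ and $k\ge2$, then $W_{kd}\le60\,d^{k/(2k-2)}\varepsilon_d$.*

*Proof.* See Appendix C. ∎

Now we turn to the problem of DeVore et al. (2013). Let $\mathcal K$ be a compact subset of a real Banach space, with widths
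$$\kappa_j=\inf_{\dim Y\le j}\max_{x\in\mathcal K}\operatorname{dist}(x,Y).$$
The *weak greedy algorithm* picks $x_t\in\mathcal K$ with $\operatorname{dist}(x_t,X_{t-1})\ge\gamma E_{t-1}$. Here $X_t=\operatorname{span}\{x_1,\dots,x_t\}$ and $E_t=\max_{x\in\mathcal K}\operatorname{dist}(x,X_t)$.

**Corollary 8.** *Theorem 7 holds with $E_{n-1}$ and $\kappa_d$ in place of $W_n$ and $\varepsilon_d$. Moreover, if $\kappa_j\le A(j+1)^{-\alpha}$ for all $j\ge0$, where $\alpha>1/2$, then*
$$E_{n-1}\le C_\alpha\,\gamma^{-1}A\,n^{1/2-\alpha}\qquad\text{for all }n\ge1,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* See Appendix C. By duality, distances to $X_{t-1}$ are uncertainties. ∎

This rate matches the example in Section 5 of DeVore et al. (2013). Their direct comparison, for $\kappa_0\le1$, is $E_{2d}\le2\gamma^{-1}\sqrt{d\kappa_d}$. Ours is $E_{2d}\le60\gamma^{-2}d\kappa_d$. Up to a constant, it is the square of theirs, and it needs no normalization.

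### 4.3 Sample Complexity of USAdaVar

**Theorem 9.** *Under the conditions of Theorem 4, let $m=108D$. Alternatively, under those of Theorem 6, let $m$ be as defined there. With probability at least $1-2\delta$, USAdaVar returns $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\omega$, and its number of pulls is at most*
$$\sum_{i=1}^{\min\{\lceil m\rceil,K\}}\Big(b+\frac{4\beta\sigma_i^2}{\gamma^2\omega^2}\Big).$$

*Proof.* See Appendix D. Given $U$, the algorithm is a run of USVar. ∎

Not knowing the variances costs a factor of $4$, plus $O(\log(K/\delta))$ pulls for each of $\lceil m\rceil$ arms. We need no model of the variances and no bound on their ratio.

## 5 Lower Bounds

### 5.1 Uncertainty Sampling

**Theorem 10.** *Let $d\ge4$ be a power of $4$ and let $\gamma=1$. The following hold however ties are broken.*

*(i) Let $k=1+\lfloor\log_{12}(\sqrt d/2)\rfloor$. For any $K$, any variances and any $\omega>0$, there is a class with $\omega\ge6\sqrt d\,\varepsilon_d$ and $T(\omega)\ge H_{kd}(\omega)/5$.*

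*(ii) Let all $\sigma_i=0$. For any integer $2\le k\le d/2+1$, there is a class on $kd$ arms with $W_{kd}>\frac14d^{k/(2k-2)}\varepsilon_d$. There is also a set $\mathcal K\subset\ell_\infty^{kd}$ with $E_{kd-1}>\frac14d^{k/(2k-2)}\kappa_d$.*

*Proof.* See Appendix E. The arms form $k$ levels, each a basis of the same feature space. Higher levels are more informative but slightly less uncertain, so they are pulled last. ∎

Part (i) matches the $H_{O(d\log d)}$ bound of Theorem 4, up to a constant factor, for every profile of variances. Part (ii) matches Theorem 7 within a factor of $240$. So the greedy rule needs $\Theta(d\log d)$ exact observations to guarantee error $O(\sqrt d\,\varepsilon_d)$. The best choice of points needs only $2d$ (Krieg et al., 2024).

### 5.2 All Algorithms

**Theorem 11.** *For every $\alpha>1/2$, there is $c_\alpha>0$ with the following property. Take any $K$, any variances, $\delta\le1/(16K)$ and $\omega\le c_\alpha A$. Let $m=\lfloor(c_\alpha A/\omega)^{2/(2\alpha-1)}\rfloor$. There is a class with $\varepsilon_j\le A(j+1)^{-\alpha}$ for all $j$, such that any algorithm that meets the goal of Section 2 for all $\mu\in\mathcal F$ makes at least $H_m(\omega)/40$ pulls in expectation at $\mu=0$.*

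*Proof.* See Appendix F. The class is an $\ell_1$ ball on the noisiest arms. ∎

The $d$ in Corollary 5 is at most a constant multiple of this $m$. Hence, for $\gamma=1$, the two bounds agree up to a factor that depends only on $\alpha$.

## 6 Related Work

Allocation in proportion to unknown variances goes back to Antos et al. (2010) and Carpentier et al. (2011). The latter already pulled arms greedily by variance upper bounds. Lalitha et al. (2023) used such a rule for best-arm identification, and Lemma 3 and the last-pull bound in Lemma 2 adapt their arguments. These works have independent arms. Fontaine et al. (2021) and Weltz et al. (2023) allow unknown variances in a given, correctly specified linear model. Estimating a variance from a first batch that is then reused is due to Stein (1945).

Binev et al. (2011) compared the greedy algorithm with widths in Hilbert spaces, and DeVore et al. (2013) in Banach spaces. Our witnesses are rescaled, noisy analogues of the columns of their triangular matrix. To our knowledge, the best earlier rate in general Banach spaces is $n^{1/2-\alpha}\sqrt{\log n}$ (Nguyen, 2020). Li and Siegel (2024) compare the error with entropy numbers instead. Gilles (2026) bounds the pivots of QR and LU through determinants and singular values, and the last step of our Lemma 12 is in that spirit.

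Neumayer et al. (2026) prove an $O(\sqrt d\,\kappa_d)$ bound for the best subset of $\mathcal K$ under oversampling. They note that such bounds do not transfer to greedy selection. Our results show that, for greedy selection, the bound fails under constant oversampling and holds under logarithmic oversampling.

In bandits, the factor $\sqrt d$ was studied by Du et al. (2020), Van Roy and Dong (2019), and Lattimore et al. (2020). Closest to us, Van Roy and Dong analyze exact observations of a given misspecified linear model, by the eluder argument of Russo and Van Roy (2013). They assume norm bounds, and both their accuracy and their number of pulls carry a logarithm of the inverse misspecification. The use of powers in Theorem 6 follows Alon (2009) and Barvinok (2014). Barvinok obtains a comparable trade-off for specially chosen points.

## 7 Conclusions

We determined the worst-case cost of uncertainty sampling for a class with a given width, at all accuracies above $6\sqrt d\,\varepsilon_d$ and for every profile of variances. The noise-free case settles the rate of the reduced basis greedy algorithm in general Banach spaces.

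Three questions remain. First, the factor $\log\rho$ after Theorem 6 is not known to be necessary. Second, our bounds are worst-case over classes with given widths, and classes with more geometry, such as kernel balls, admit better ones. Third, USAdaVar relies on Gaussian noise for the independence in Lemma 3.

## A Proof of Theorem 4

We first prove a potential inequality for arbitrary witness sequences.

**Lemma 12.** *Take a witness sequence with $\eta_d\le1/6$. Let $a>0$ satisfy $a\ge d\eta_d^2$, and let $q_t$ be real numbers with $0\le q_t\le aw_t$. Then there are $\lambda_1\ge\dots\ge\lambda_d\ge0$ such that*
$$\sum_{t=1}^T\Big[\log\Big(1+\frac{5q_t}{36a}\Big)-q_t\Big]\le\sum_{l=1}^d\log\Big(1+\frac{\lambda_l}a\Big),\tag{1}$$
$$\sum_{l>j}\lambda_l\le4d^2\eta_j^2\qquad\text{for }0\le j<d.\tag{2}$$

*Proof.* **Coordinates.** By (W3), there are vectors $h_t$ with $\|h_t-g_t\|_\infty\le\eta_d$ whose span has dimension $r\le d$. Since $h_{t,I_t}\ge5/6$, we have $r\ge1$. Write $h_t=\Phi\theta_t$, where $\Phi\in\mathbb R^{K\times r}$ and the $\theta_t$ span $\mathbb R^r$.

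By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $[T]$ such that $\Theta=\sum_t\pi_t\theta_t\theta_t^\top$ is invertible and $\theta_t^\top\Theta^{-1}\theta_t\le r$ for all $t$. Replace $\theta_t$ by $(d\Theta)^{-1/2}\theta_t$ and $\Phi$ by $\Phi(d\Theta)^{1/2}$. Let $\phi_s^\top$ be row $I_s$ of $\Phi$. Then
$$h_{t,I_s}=\phi_s^\top\theta_t,\qquad\|\theta_t\|_2\le1,\qquad\sum_t\pi_t\theta_t\theta_t^\top=\mathrm{Id}/d.\tag{3}$$

**Potential.** For $p\in\mathbb R^t$, let $V(p)=a\,\mathrm{Id}+\sum_{s\le t}p_s\phi_s\phi_s^\top$. Define $\Psi_0=0$ and
$$\Psi_t=\max_{0\le p_s\le aw_s}\Big[\log\det\big(V(p)/a\big)-\sum_{s\le t}p_s\Big].$$
The maximum exists, because the objective tends to $-\infty$ as $\sum_sp_s\to\infty$. If $p$ is a maximizer, then $cp$ is feasible for all $c\in[0,1]$. So the derivative of the objective in $c$ is non-negative at $c=1$, which gives
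$$\sum_sp_s\le\operatorname{tr}\big(\mathrm{Id}-aV(p)^{-1}\big)\le d.\tag{4}$$

**Increments.** Let $p$ attain $\Psi_{t-1}$. By (W2), $\sum_{s<t}p_sg_{t,I_s}^2\le a$. The triangle inequality and (4) give
$$\Big(\sum_{s<t}p_sh_{t,I_s}^2\Big)^{1/2}\le\sqrt a+\sqrt d\,\eta_d\le2\sqrt a .$$
So $\theta_t^\top V(p)\theta_t\le5a$ by (3). By the Cauchy–Schwarz inequality,
$$\phi_t^\top V(p)^{-1}\phi_t\ge\frac{(\phi_t^\top\theta_t)^2}{\theta_t^\top V(p)\theta_t}\ge\frac{(5/6)^2}{5a}=\frac5{36a}.$$
The vector $(p,q_t)$ is feasible for $\Psi_t$. The matrix determinant lemma then gives
$$\Psi_t-\Psi_{t-1}\ge\log\Big(1+\frac{5q_t}{36a}\Big)-q_t .$$

**Range.** Let $p$ attain $\Psi_T$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_sp_s\phi_s\phi_s^\top$, padded with zeros. Then $\Psi_T\le\sum_l\log(1+\lambda_l/a)$, and summing the increments proves (1).

For (2), define the $T\times T$ matrix $M_{s,t}=\sqrt{d\,p_s\pi_t}\,h_{t,I_s}$. By (3), $MM^\top$ is the Gram matrix of the vectors $\sqrt{p_s}\phi_s$. So the nonzero $\lambda_l$ are the nonzero squared singular values of $M$.

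By (W3), all $h_t$ are within $\eta_d+\eta_j\le2\eta_j$ of one subspace of dimension at most $j$. Replace each $h_t$ in $M$ by its approximant from that subspace. The resulting matrix has rank at most $j$. By (4), its squared Frobenius distance from $M$ is at most
$$4\eta_j^2\,d\sum_{s,t}p_s\pi_t\le4d^2\eta_j^2 .$$
The Eckart–Young theorem now gives (2). ∎

**Lemma 13.** *Any witness sequence with $6\sqrt d\,\eta_d\le1$ satisfies*
$$\sum_{t=1}^T\min\{1,w_t\}\le108D,\qquad D=\sum_{j=0}^{d-1}\log(e+d\eta_j^2).$$

*Proof.* Apply Lemma 12 with $a=1/36$ and $q_t=\min\{1,w_t\}/36$. For $0\le q\le1/36$, we have $\log(1+5q)\ge5q/(1+5q)\ge4q$. So the left side of (1) is at least $\frac1{12}\sum_t\min\{1,w_t\}$.

Using (2) with $j=\lfloor l/2\rfloor$ and the ordering of the eigenvalues, we get $\lambda_l\le8d^2\eta_{\lfloor l/2\rfloor}^2/l$. Hence
$$\log(1+36\lambda_l)\le\log\frac{288d}l+\log\big(e+d\eta_{\lfloor l/2\rfloor}^2\big).$$
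Each $j\in\{0,\dots,d-1\}$ equals $\lfloor l/2\rfloor$ at most twice. Also $\sum_{l\le d}\log(d/l)\le d\le D$. So the right side of (1) is at most $(\log288+1+2)D\le9D$. ∎

Now we prove the theorem. Let $T=T(\omega)$, and assume that $T\ge1$. Then $W_T>\omega$, and the witness sequence of Lemma 2 has $6\sqrt d\,\eta_d\le1$. Its $D$ in Lemma 13 is the $D$ in the theorem.

Let $N_i$ be the total number of pulls of arm $i$, and put $y_i=N_i/c_i$. By Lemma 2, $y_i\in[0,1]$. Since $\min\{1,w_t\}\ge1/c_{I_t}$, Lemma 13 gives $\sum_iy_i\le108D$. Therefore, $T=\sum_iy_ic_i$ is at most the sum of the $\lceil108D\rceil$ largest $c_i$, which is $H_{108D}(\gamma\omega)$. ∎

## B Proof of Theorem 6

Assume that $T=T(\omega)\ge1$, and take the witnesses of Lemma 2. They satisfy $\|g_t\|_\infty\le1$. Let $\eta=\sqrt{k/d}/43$. There are $h_t$, in one subspace of dimension at most $d$, with $\|h_t-g_t\|_\infty\le\eta$. Define
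$$\tilde h_{t,i}=(h_{t,i}/h_{t,I_t})^k,\qquad\tilde g_{t,i}=\tilde h_{t,i}\,\mathbb 1\{|g_{t,i}|>\eta\},\qquad d'=\binom{d+k}k .$$
Since $k\le d$, we have $2^k\le d'\le(2ed/k)^k$. All $\tilde h_t$ lie in the span of the $k$-fold entrywise products of at most $d$ basis vectors, which has dimension at most $d'$.

If $|g_{t,i}|\le\eta$, then $|\tilde h_{t,i}|\le(2\eta/(1-\eta))^k\le(3\eta)^k$. So $\|\tilde g_t-\tilde h_t\|_\infty\le(3\eta)^k$.

If $|g_{t,i}|>\eta$, then $|h_{t,i}|\le\min\{2|g_{t,i}|,1+\eta\}$. Since $(1+\eta)/(1-\eta)\le\sqrt2$, we get $\tilde g_{t,i}^2\le4d'g_{t,i}^2$ and $\tilde g_{t,i}^2\le d'$.

Also $\tilde g_{t,I_t}=1$. Thus $(\tilde g_t)$ is a witness sequence with weights $w_t/(4d')$. Its errors are $\sqrt{d'}$ for $j<d'$ and $(3\eta)^k$ for $j\ge d'$. Moreover,
$$36\,d'(3\eta)^{2k}\le36\,(18e/43^2)^k\le1 .$$
So Lemma 13 applies in dimension $d'$, and
$$\sum_t\min\{1,w_t\}\le4d'\cdot108\,d'\log(e+d'^2)\le432\,d'^3,$$
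where we used $\log(e+x^2)\le x$ for $x\ge2$. The last paragraph of Appendix A turns this into $T\le H_m(\omega)$. ∎

## C Proofs of Theorem 7 and Corollary 8

**Theorem 7.** Let $B=6\sqrt d\,(10\sqrt d/\gamma)^{d/(n-d)}$, and suppose that $W_n>B\varepsilon_d/\gamma$. Apply Lemma 2 with $T=n$ and $\omega=W_n$. All weights are infinite, $\eta_0\le1/\gamma$, and $\eta_d<1/B\le1/6$.

Apply Lemma 12 with $a=d/B^2$ and $q_t=1$. Since $36e/5<20$, each term on the left of (1) is at least $\log(B^2/(20d))$. By Jensen's inequality and (2) with $j=0$, the right side is at most
$$d\log(1+4B^2/\gamma^2)\le d\log(5B^2/\gamma^2).$$
Hence $B^{2(n-d)}\le(20d)^n(5/\gamma^2)^d$. This rearranges to
$$B\le\sqrt{20d}\,(10\sqrt d/\gamma)^{d/(n-d)}<B,$$
a contradiction. ∎

**Corollary 8.** Fix $n$. Take as arms the points $x_1,\dots,x_n$, together with one point of $\mathcal K$ that attains $E_{n-1}$. Let $\mathcal F$ consist of the vectors $(\psi(x))_x$, where $x$ ranges over the arms and $\psi$ over the dual unit ball. This class is compact, convex and symmetric.

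Suppose that $x_1,\dots,x_{t-1}$ were pulled without noise. By the Hahn–Banach theorem, the uncertainty of arm $x$ is $\operatorname{dist}(x,X_{t-1})$. So $x_1,\dots,x_n$ are valid pulls of USVar, and $W_n=E_{n-1}$.

Next, suppose that every arm $x$ is within $\kappa$ of a point $y_x$ in a subspace of dimension at most $j$. Then the vectors $(\psi(y_x))_x$ lie in a subspace of dimension at most $j$, and they approximate $\mathcal F$ within $\kappa$. Therefore $\varepsilon_j\le\kappa_j$, and Theorem 7 gives the first claim.

For the rate, let $d=\lfloor(n-1)/\lceil216(\alpha+1)\rceil\rfloor$. If $d=0$, then $n$ is bounded in terms of $\alpha$, and we use $E_{n-1}\le A$. Otherwise, let $\omega=6Ad^{1/2-\alpha}/\gamma$. Corollary 5 gives $T(\omega)\le n-1$. So $W_n\le\omega\le C_\alpha\gamma^{-1}An^{1/2-\alpha}$. ∎

## D Proof of Theorem 9

Condition on a value of $U$ in the event of Lemma 3. The chosen arms are then those of a run of USVar with variances $U_i/b$.

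Theorems 4 and 6 are deterministic, and their $m$ does not depend on the variances. So the number of batches is at most
$$\max_{|S|\le\lceil m\rceil}\ \sum_{i\in S}\Big(1+\frac{\beta U_i}{b\gamma^2\omega^2}\Big).$$
Multiplying by $b$ and using $U_i\le4\sigma_i^2$ bounds the number of pulls.

By the independence in Lemma 3, the batch averages remain independent Gaussians after conditioning, with variances $\sigma_i^2/b\le U_i/b$. The stopping round is fixed by $U$. So Lemma 1 gives $\|\hat\mu-\mu\|_\infty\le\omega$ with conditional probability at least $1-\delta$. The two failure probabilities sum to at most $2\delta$. ∎

## E Proof of Theorem 10

If $d$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm1/\sqrt d$ (Calderbank et al., 1997).

**Construction.** Fix $k\le d/2+1$ and $R\ge1$ with $R^{k-1}\le\sqrt d/2$. Fix also $2\omega\ge z_1>\dots>z_k>\omega$. Let $K'=\min\{kd,K\}$. Give arm $i\le K'$ the level $l(i)=\lceil i/d\rceil$ and its own vector $u_i$ from basis $l(i)$. Define two $K'\times K'$ matrices,
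$$G_{i,j}=z_{l(j)}R^{l(i)-l(j)}u_i^\top u_j,\qquad F_{i,j}=G_{i,j}\,\mathbb 1\{l(i)\ge l(j)\}.$$
Let $\mathcal F=\{Fv:\|v\|_1\le1\}$, padded with zeros on the arms $i>K'$. Those arms always have zero uncertainty. The construction has three properties.

1. The matrix $G$ has rank at most $d$, and it differs from $F$ by at most $2\omega/(R\sqrt d)$ in each entry. So $\varepsilon_d\le2\omega/(R\sqrt d)$.
2. The diagonal entry in row $i$ of $F$ is $z_{l(i)}$. All other entries have absolute value at most $2\omega R^{k-1}/\sqrt d\le\omega$. So $W_{t,i}\le z_{l(i)}$ in every round.
3. Column $j$ of $F$ is supported on arm $j$ and on arms of higher levels.

**Order of pulls.** Call arm $i\le K'$ *open* in round $t$ if $N_{t,i}z_{l(i)}^2\le\beta\sigma_i^2$. A closed arm never reopens. We show by induction on $t$ that, while some arm is open, $W_t>\omega$ and the pulled arm is at or below the lowest open level.

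Let $j$ be an open arm at the lowest open level $l$. By the induction hypothesis, no arm above level $l$ has been pulled. By property 3, column $j$ of $F$ belongs to $\mathcal E_t$. So $W_{t,j}\ge z_l>\omega$. By property 2, all arms above level $l$ have smaller uncertainty, and none of them is pulled. This finishes the induction.

**Part (i).** Take $R=12$. Property 1 gives $6\sqrt d\,\varepsilon_d\le\omega$. When USVar stops, every arm $i\le K'$ is closed. Its number of pulls is therefore at least
$$\max\Big\{1,\frac{\beta\sigma_i^2}{4\omega^2}\Big\}\ge\frac15\Big(1+\frac{\beta\sigma_i^2}{\omega^2}\Big).$$
Summing over $i\le K'$ gives the claim.

**Part (ii).** Take $K=kd$ and $R=(\sqrt d/2)^{1/(k-1)}$. In round $kd$, some arm is unpulled and thus open. By property 1,
$$W_{kd}>\omega\ge\frac{R\sqrt d}2\,\varepsilon_d=\Big(\frac{\sqrt d}2\Big)^{k/(k-1)}\varepsilon_d\ge\frac14d^{k/(2k-2)}\varepsilon_d .$$
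Finally, let $\mathcal K\subset\ell_\infty^{kd}$ be the set of rows of $F$. Under the duality in Appendix C, its class is $\mathcal F$, so $E_{kd-1}=W_{kd}$. The row space of $G$ shows that $\kappa_d\le2\omega/(R\sqrt d)$. The same chain of inequalities then holds with $\kappa_d$. ∎

## F Proof of Theorem 11

Let $m'=\min\{m,K\}$. Let $\mathcal F$ be the set of vectors supported on $[m']$ with $\|f\|_1\le3\omega$.

**Widths.** For $1\le j\le m'/2$, the $j$-th width of the unit ball of $\ell_1^{m'}$ in $\ell_\infty^{m'}$ is at most $C\sqrt{\log(m'/j)/j}$, for an absolute constant $C$ (Lorentz et al., 1996, Chapter 14, (7.2)). Widths are non-increasing and vanish for $j\ge m'$. So, for another absolute constant $C'$ and all $1\le j\le m$,
$$(j+1)^\alpha\varepsilon_j\le C'2^\alpha\omega\,j^{\alpha-1/2}\sqrt{\log(em/j)}\le C'2^\alpha\omega\,m^{\alpha-1/2}\sup_{0<y\le1}y^{\alpha-1/2}\sqrt{\log(e/y)} .$$
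The supremum is finite, and $\omega m^{\alpha-1/2}\le c_\alpha A$. Also $\varepsilon_0=3\omega\le3c_\alpha A$. Hence $\varepsilon_j\le A(j+1)^{-\alpha}$ for all $j$ once $c_\alpha$ is small enough.

**Pulls.** Fix $i\le m'$, and let $N_i$ be its number of pulls. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the run when $\mu=0$ and when $\mu$ is $3\omega$ times the $i$-th unit vector. The event $S=\{\hat\mu_i>3\omega/2\}$ satisfies $\mathbb P_0(S)+\mathbb P_i(S^c)\le2\delta$.

The two laws agree on the event $\{N_i=0\}$. So $\mathbb P_0(N_i=0)\le2\delta$, and $\mathbb E_0[N_i]\ge7/8$.

If $\sigma_i>0$, then the Bretagnolle–Huber inequality $\mathbb P_0(S)+\mathbb P_i(S^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_i)}$ gives
$$\mathbb E_0[N_i]\,\frac{9\omega^2}{2\sigma_i^2}=\mathrm{KL}(\mathbb P_0,\mathbb P_i)\ge\log\frac1{4\delta}\ge\frac\beta8,$$
where the last step uses $\delta\le1/(16K)$. Together,
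$$\mathbb E_0[N_i]\ge\max\Big\{\frac78,\frac{\beta\sigma_i^2}{36\omega^2}\Big\}\ge\frac1{40}\Big(1+\frac{\beta\sigma_i^2}{\omega^2}\Big).$$
Summing over $i\le m'$ proves the theorem. ∎
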